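# On Redundant Stabilizability: An Exact Condition for Stabilizing Discrete-Time Nonlinear Systems under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback stabilization of uncertain discrete-time nonlinear plants is studied when an unknown, fixed set of at most $q$ out of $p>2q$ sensors is attacked. The true outputs are assumed to be bounded by a class-$\mathcal K_\infty$ function of the state norm. Stability means input-to-state stability with respect to actuator, process, and measurement noise, uniformly in the attack. It is proved that a stabilizing controller exists if and only if the plant remains stabilizable after the loss of any $q$ sensors and remains input/output-to-state stable after the loss of any $2q$. Resilient state estimation is not required: a bilinear plant tolerates $q$ attacks although $q+1$ known failures can make it unstabilizable. The controller is built explicitly from attack-free stabilizers. For linear gains, its overshoot is at most exponential in a covering number, and this order is optimal in the worst case. For controllable, $2q$-redundant observable linear plants, a second controller is given that needs no model and no attack-free data, only bounds on order and conditioning.

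*Notation:* We write $[p]=\{1,\dots,p\}$ and $a\vee b=\max\{a,b\}$. A maximum or supremum over the empty set is $0$. The symbol $|\cdot|$ stands for the maximum norm of a vector, the induced norm of a matrix, or the size of a set. For $\Lambda\subset[p]$, the vector $y_\Lambda$ collects the $y_i$ with $i\in\Lambda$, and $\chi_\Lambda\in\mathbb R^p$ is the indicator vector. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $\sigma\in\mathcal K_\infty$ and $j\in\mathbb Z$, $\sigma^j$ is the $j$-fold **composition** of $\sigma$.

Two facts about comparison functions are used.

- **(F1)** Let $\beta_0(R,k)\ge0$ be nondecreasing in $R$, nonincreasing in $k$ with limit $0$, and bounded by a $\mathcal K_\infty$ function of $R$. Then it is bounded by the $\mathcal{KL}$ function $\int_1^2\beta_0(tR,k)\,dt+2^{-k}R$.
- **(F2)** For every $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\beta(R,k)\le\alpha_1(e^{-k}\alpha_2(R))$ [18, Prop. 7].

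## I. Introduction

A feedback loop acts on whatever its sensors report, so a few forged measurements can destabilize it. The standard defense is to reconstruct the state despite the forgery and pass the result to a controller. For a linear plant with $q$ attacked sensors, reconstruction is possible exactly when the plant stays observable after any $2q$ sensors are removed [1]–[4]. Detectability replaces observability if a bounded error is enough [5]. Lee, Shim, and Eun [1] tied this *redundant observability* to the security index, built an estimator from one partial observer per sensor, and used it to close a loop.

Fawzi, Tabuada, and Diggavi [2] justified this route for linear plants by showing that sufficiently fast stabilization under attack implies reconstruction under attack. The nonlinear estimators of [6]–[8] likewise assume observability, or the existence of an observer, after the removal of any $2q$ sensors. These results suggest that one attacked sensor always costs as much as two lost sensors. We show that this is false for control, and we find the correct condition.

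The plant considered here is
$$
\mathcal P:\ \begin{cases}x(k+1)=f\big(x(k),\,u(k)+v(k),\,d(k),\,\theta\big),\\ \bar y_i(k)=h_i(x(k),\theta)+\nu_i(k)+a_i(k),\quad i\in[p].\end{cases}\tag{1}
$$
It has state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and an unknown constant parameter $\theta$ in an arbitrary set. Sensors may be vector valued, and $a$ is the attack. The signal $w=(v,d,\nu)$ collects the actuator, process, and measurement noise. Its size $W=\sup_k|w(k)|$ is finite but need not be known. No regularity of $f$ is required.

**Assumption 1.** There is $\alpha\in\mathcal K_\infty$ with $|h_i(x,\theta)|\le\alpha(|x|)$ for all $i,x,\theta$. ◇

**Assumption 2.** We have $2q<p$, and there is an unknown set $K\subset[p]$ with $|K|\le q$ such that $a_i\equiv0$ for $i\notin K$. Sensors outside $K$ are called *honest*. ◇

A *controller* is any sequence of deterministic maps $(\bar y(0),\dots,\bar y(k))\mapsto u(k)$. The goal is the input-to-state stability bound
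$$
|x(k)|\vee|u(k)|\le\beta(|x(0)|,k)\vee\gamma(W)\quad\text{for all }x(0),\ \theta,\ w,\ k,\tag{2}
$$
with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ independent of the attack.

The first half of the paper decides when (2) can be achieved. Under Assumptions 1 and 2, two attack-free conditions are together necessary and sufficient (Theorem 1). Any $p-q$ sensors must suffice to stabilize the plant, and any $p-2q$ sensors must suffice to bound the *norm* of its state. The factor of two applies only to the second, weaker task. To our knowledge, no exact condition was previously available for general nonlinear plants. The closest work in spirit is [9], which gives conditions for keeping a known linear plant safe when its state cannot be reconstructed uniquely.

The second half concerns design and goes beyond earlier schemes in three respects. First, the controller of Theorem 2 uses no state observer, so it covers plants for which the route of [1], [6]–[8] is impossible. Second, for linear gains its overshoot exponent has the optimal worst-case order (Theorem 3). Third, controllable and $2q$-redundant observable linear plants are stabilized without the exact model used in [1]–[5], given bounds on order and conditioning (Theorem 4).

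Several ingredients are borrowed. Processing each sensor separately follows [1], and splitting $2q$ sensors into two attack sets follows [2]. Norm estimation comes from [10], [11], and Lemma 1 is an analogue of the fading-memory formulation in [12]. Trying controllers in a fixed order goes back to [13], [14], the use of detectability in nonlinear supervision to [15], and raising and lowering a scale to quantized control [16]. Probing an unknown plant with impulses is used without attacks in [17].

Section II constructs a resilient norm estimator, and Section III gives the characterization. Section IV contains the controller and the lower bound. Unknown linear plants are treated in Section V, an example follows in Section VI, and Section VII concludes.

## II. Norm Estimation under Sensor Attacks

### A. Redundant Input/Output-to-State Stability

For a solution of $x(k+1)=f(x(k),\mu(k),d(k),\theta)$ with an arbitrary input $\mu$, put
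$$g_\Lambda(k)=|\mu(k)|\vee|d(k)|\vee|h_\Lambda(x(k),\theta)|.$$

**Definition 1.** The plant is *input/output-to-state stable (IOSS) from $\Lambda$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every such solution, for every $\theta$, satisfies
$$
|x(k)|\le\beta(|x(0)|,k)\vee\max_{0\le l<k}\gamma(g_\Lambda(l)).\tag{3}
$$
It is *$r$-redundant IOSS* if this holds whenever $|\Lambda|=p-r$.

Inequality (3) compares a trajectory with the origin. It does not ask that two trajectories be distinguishable. We first put it in a form that discounts old data.

**Lemma 1.** Let Assumption 1 hold and let $\mathcal P$ be $2q$-redundant IOSS. For $\lambda=e^{-1}$ there is $\sigma\in\mathcal K_\infty$ such that
$$
\sigma(s)\ge2s,\qquad|h_i(x,\theta)|\le\sigma(|x|),\tag{4}
$$
and, whenever $|\Lambda|=p-2q$,
$$
|x(k)|\le\sigma\Big(\lambda^k\sigma(|x(0)|)\vee\max_{0\le l<k}\lambda^{k-1-l}\sigma(g_\Lambda(l))\Big).\tag{5}
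$$

*Proof.* Take $\beta,\gamma$ in (3) common to all $\Lambda$. Put $G(l)=\gamma(g_\Lambda(l))$ for $l\ge0$ and $G(-1)=\beta(|x(0)|,0)$. For $i\in\mathbb Z$ choose an integer $D_i\ge1$ with $\beta(2^{i+1},D_i)\le2^i$.

We claim that if $|x(k)|>2^i$, then there are $j\ge i$ and $-1\le l<k$ with
$$G(l)>2^j,\qquad k-l\le D_i+\dots+D_j.$$
Use induction on $k$. If $k<D_i$, the claim follows from (3) with $j=i$. Otherwise apply (3) from time $t=k-D_i$. Either $G(l)>2^i$ for some $t\le l<k$, and we take $j=i$, or $|x(t)|>2^{i+1}$, and the induction hypothesis for $(t,i+1)$ gives the claim.

Now define
$$\beta_0(R,D)=\sup\{2^{i+1}:\ \exists j\ge i\text{ with }2^j<R,\ D<D_i+\dots+D_j\}.$$
This function is at most $2R$ and has the monotonicity required in (F1). It tends to $0$ as $D\to\infty$, because $j$ is bounded above and a large sum then forces $i\to-\infty$. If $x(k)\neq0$, choose $i$ with $2^i<|x(k)|\le2^{i+1}$. The claim gives
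$$|x(k)|\le\max_{-1\le l<k}\beta_0(G(l),k-1-l).$$
By (F1) and (F2), $\beta_0(R,D)\le\alpha_1(\lambda^D\alpha_2(R))$. Any $\sigma$ that dominates $2s$, $\alpha$, $\alpha_1$, $\alpha_2\circ\gamma$, and $\alpha_2\circ\beta(\cdot,0)$ works. ∎

From now on, $\lambda\in(0,1)$ and $\sigma$ are any pair satisfying (4) and (5). We use $a+b\le\sigma(a\vee b)$ repeatedly.

### B. Partial Monitors and the Decoder

Each sensor is given a scalar *monitor*
$$
z_i(k+1)=\lambda z_i(k)\vee\sigma^2\big(|\bar y_i(k)|\vee|u(k)|\big),\qquad z_i(0)=0.\tag{6}
$$
The decoder returns $\rho(k)$, the $(q+1)$-th largest of $z_1(k),\dots,z_p(k)$. For the analysis only, let $z^*(k)=\max_{i\notin K}z_i(k)$.

**Lemma 2.** Under (4), (5), and Assumption 2, every input $u$ gives
$$
|x(k)|\le\sigma\big(\rho(k)\vee\lambda^k\sigma(|x(0)|)\vee\sigma^2(W)\big),\tag{7}
$$
$$
\rho(k)\le z^*(k),\qquad z^*(k+1)\le\lambda z^*(k)\vee\sigma^4\big(|x(k)|\vee|u(k)|\vee W\big).\tag{8}
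$$

*Proof.* For an honest sensor $i$ and a set $\Lambda$ of honest sensors, with $\mu=u+v$,
$$
|\bar y_i|\le\sigma^2(|x|\vee W),\qquad g_\Lambda\le\sigma\big(|u|\vee|\bar y_\Lambda|\vee W\big).\tag{9}
$$
At least $p-q$ sensors have $z_i(k)\le\rho(k)$, and at least $p-2q\ge1$ of these are honest. Choose $\Lambda$ among them. By (6) and (9), the maximum in (5) is at most $\rho(k)\vee\sigma^2(W)$, which proves (7). One of the $q+1$ largest monitors is honest, so $\rho\le z^*$. The recursion in (8) follows from (6) and (9). ∎

## III. Characterization of Resilient Stabilizability

**Definition 2.** The plant is *stabilizable from $\Lambda$* if a controller that reads only $\bar y_\Lambda$ achieves (2) when $a=0$. It is *$r$-redundant stabilizable* if this holds whenever $|\Lambda|=p-r$. The controller may depend on $\Lambda$.

**Definition 3.** The plant is *stabilizable under $q$ attacks* if one controller achieves (2), with the same $\beta$ and $\gamma$, for every attack allowed by Assumption 2.

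Definition 2 describes tolerance of sensor failures whose locations are known. The main result states what must be added to obtain tolerance of attacks.

**Theorem 1.** Under Assumptions 1 and 2, these two statements are equivalent:

(i) $\mathcal P$ is stabilizable under $q$ attacks;

(ii) $\mathcal P$ is $q$-redundant stabilizable and $2q$-redundant IOSS.

*Proof.* (i) ⇒ (ii): Let $|\Lambda|=p-q$, and feed the resilient controller zeros in place of the readings outside $\Lambda$. This is the closed loop under the admissible attack $a_i=-h_i-\nu_i$, $i\notin\Lambda$. Hence (2) holds, and $\mathcal P$ is stabilizable from $\Lambda$.

Next let $|\Lambda|=p-2q$, and split its complement into sets $K_1,K_2$ of size $q$. Take $x(0)=0$, $w=0$, and any attack on $K_2$. By (2), $x\equiv0$ and $u\equiv0$, so $\bar y=a$ by Assumption 1. Thus the controller returns zero on every measurement sequence supported on $K_2$.

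Fix a solution $(x,\mu,d)$ as in Definition 1 and a time $k$. Run the closed loop from the same $x(0)$ with the same $\theta$. At times $l<k$, use the same $d$ and set
$$v=\mu,\qquad\nu_\Lambda=-h_\Lambda(x,\theta),\qquad a_{K_1}=-h_{K_1}(x,\theta).$$
Let all other noise and attack values be zero. By induction, before time $k$ the measurements are supported on $K_2$ and the controller returns zero. The closed loop therefore reproduces the given solution up to time $k$. Since $W=\max_{l<k}g_\Lambda(l)$, inequality (2) yields (3).

(ii) ⇒ (i): This is Theorem 2(i) below with $w_0=0$. Its hypotheses are derived from (ii) at the start of Section IV. ∎

**Remark 1.** Let $\alpha_s$ and $\alpha_z$ be the least numbers of sensors whose removal destroys stabilizability and IOSS, respectively. Theorem 1 says that $q$ attacks are tolerated exactly when
$$\alpha_s>q\quad\text{and}\quad\alpha_z>2q.$$
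The proof with $K_1=K_2=\emptyset$ shows that stabilizability from $\Lambda$ implies IOSS from $\Lambda$, so $\alpha_s\le\alpha_z$. For a known linear plant with stabilizable $(A,B)$, both properties mean detectability of $(A,C_\Lambda)$. Both indices then equal the security index in [1, Sec. III], restricted to eigenvalues of modulus at least one, and the first inequality is redundant. In Section VI, $\alpha_s=q+1$ and $\alpha_z=2q+1$. ◇

The extra redundancy can come from very crude sensors.

**Corollary 1.** Let $\mathcal P$ satisfy Assumption 1, have $p>q$ sensors, and be $q$-redundant stabilizable. Add $q$ sensors that satisfy only
$$\underline\alpha(|x|)\le|h_i(x,\theta)|\le\overline\alpha(|x|),\qquad\underline\alpha,\overline\alpha\in\mathcal K_\infty.$$
Then the enlarged plant is stabilizable under attacks on any $q$ of its $p+q$ sensors.

*Proof.* It is still $q$-redundant stabilizable. Remove $2q$ sensors. If no added sensor remains, then $p-q$ original sensors do, and they give IOSS by Remark 1. Applied over one step and combined with Assumption 1, that IOSS bound also shows that $|x(k)|$ is at most a $\mathcal K_\infty$ function of $|x(k-1)|\vee|\mu(k-1)|\vee|d(k-1)|$. If an added sensor $i$ remains, substituting $|x(k-1)|\le\underline\alpha^{-1}(|h_i(x(k-1),\theta)|)$ gives (3). Theorem 1 now applies. ∎

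## IV. Design of Attack-Resilient Controller

Let $S_1,\dots,S_N\subset[p]$ be such that every set of $q$ sensors lies in some $S_j$. Suppose that the *candidate* controller $\mathcal C_j$ reads no sensor in $S_j$ and, without attacks, achieves
$$
|x(k)|\vee|u(k)|\le\sigma\big(\lambda^k\sigma(|x(0)|)\vee W\big).\tag{10}
$$
Condition (ii) of Theorem 1 provides such candidates with $N=\binom pq$: apply Lemma 1 and (F2), and enlarge $\sigma$. If $\mathcal P$ is $r$-redundant stabilizable for some $r\ge q$, then $N$ can be the covering number $\mathsf C(p,r,q)$. This is the least number of $r$-subsets of $[p]$ such that every $q$-subset lies in one of them.

### A. Design of the Supervisor

Time is divided into *trials*. Each trial runs one candidate at a *level* $s$, which serves as a guess for the size of the state. Fix a design parameter $w_0\ge0$ and put
$$s_{\min}=\sigma^{12}(w_0),\qquad s^-=\sigma^{-1}(s)\vee s_{\min}.$$
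Let $T(s)$ be the least integer $T\ge1$ with
$$
\lambda^T\sigma^{13}(s)\ \vee\ \max_{0\le l<T}\lambda^{T-1-l}\sigma^5\big(\lambda^l\sigma^2(s)\big)\le\sigma^{-1}(s).\tag{11}
$$
The left side increases with $s$ and tends to zero as $T\to\infty$. Hence $T(0)=1$, and $T$ is bounded on compact subsets of $(0,\infty)$.

**Algorithm 1 (supervisor).** The monitors (6) run throughout. Start with $t=0$, $j=1$, and $s=s_{\min}$.

1. Restart $\mathcal C_j$ at time $t$ and clear all flags.
2. At each step, apply the output of $\mathcal C_j$ if its norm is at most $\sigma^3(s)$, and apply $0$ otherwise. Flag every sensor with $|\bar y_i(k)|>\sigma^5(s)$.
3. End the trial at the first $t'>t$ such that $t'=t+T(s)$ or more than $q$ sensors have been flagged during $[t,t')$.
4. If $t'=t+T(s)$ and $\rho(t')\le s^-$, the trial *succeeds*: set $s\leftarrow s^-$. Otherwise it *fails*: set $s\leftarrow s\vee\rho(t')$ and advance $j$ cyclically.
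5. Set $t\leftarrow t'$ and return to Step 1.

Every trial starts with $s\ge\rho(t)\vee s_{\min}$. For the analysis, take any $R\ge|x(0)|$, put $\bar W=W\vee w_0$, and define
$$
\begin{aligned}
b(R,k)&=\max_{0\le t\le k}\sigma\big(\lambda^{k-t}\sigma^2(\lambda^t\sigma(R))\big),\\
\phi(R,k)&=\sup_{k'\ge k}\Big[\lambda^{k'}\sigma(R)\vee\max_{0\le l<k'}\lambda^{k'-1-l}\sigma^4(b(R,l))\Big],\\
F(k)&=\phi(R,k)\vee\sigma^{12}(\bar W).
\end{aligned}
$$
In the definition of $b$, either $t$ or $k-t$ is at least $k/2$, so $b(R,k)\to0$. Hence $\phi(R,k)$ decreases to $0$. Also $b(R,k)\le\phi(R,k)\le\sigma^8(R)$.

The next lemma limits the harm done by any trial, including one whose candidate reads attacked sensors.

**Lemma 3.** For a trial of level $s$ on $[t,t')$,
$$
|x(k)|\vee|u(k)|\le\sigma^8(s\vee W)\vee b(R,k),\qquad t\le k<t',\tag{12}
$$
$$
z^*(k)\le\sigma^{13}(s)\vee F(k),\qquad t\le k\le t'.\tag{13}
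$$

*Proof.* For $k<t'$, at most $q$ sensors are flagged during $[t,k)$. Choose a set $\Lambda$ of $p-2q$ honest, unflagged sensors. Step 2 and (9) give $g_\Lambda\le\sigma^6(s\vee W)$ on $[t,k)$. Applying (5) from time $t$,
$$|x(k)|\le\sigma\big(\lambda^{k-t}\sigma(|x(t)|)\big)\vee\sigma^8(s\vee W).$$
Bound $|x(t)|$ by (7) with $\rho(t)\le s$. Together with $|u|\le\sigma^3(s)$, this proves (12).

Let $s(k)$ be the level in force at time $k$. Define $\zeta(0)=0$ and $\zeta(k+1)=\lambda\zeta(k)\vee\sigma^{12}(s(k))$. By (8) and (12), $z^*(k)\le\zeta(k)\vee F(k)$. It remains to show that $\zeta\le\sigma^{13}(s)$ on each $[t,t']$.

If this holds at $t$, the recursion preserves it up to $t'$. It holds at time $0$. After a failure the level does not decrease, so it holds for the next trial. After a success, (11) gives
$$\zeta(t')\le\lambda^{T(s)}\sigma^{13}(s)\vee\sigma^{12}(s)=\sigma^{12}(s)\le\sigma^{13}(s^-),$$
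so it again holds for the next trial. ∎

Call a trial *clean* if its candidate satisfies $K\subset S_j$.

**Lemma 4.** A clean trial of level $s$ that starts at time $t$ succeeds if $F(t)\le s^-$.

*Proof.* Since $F(t)\le s$, inequality (7) gives $|x(t)|\le\sigma(s)$, and $W\le s$. The candidate reads only honest sensors. By (10), the loop without the input limit would satisfy
$$|x(t+l)|\vee|u(t+l)|\le\sigma\big(\lambda^l\sigma^2(s)\vee W\big)\le\sigma^3(s).$$
The limit is therefore never active, and the bound holds for the actual loop. By (9), no honest sensor is flagged, so the trial lasts $T=T(s)$ steps. Now (8), (13), and (11) give
$$
\rho(t')\le\lambda^T\sigma^{13}(s)\vee\max_{0\le l<T}\lambda^{T-1-l}\sigma^5\big(\lambda^l\sigma^2(s)\vee W\big)\le\sigma^{-1}(s)\vee\sigma^5(W)\le s^-.\qquad∎
$$

**Theorem 2.** Let (4), (5), (10), and Assumption 2 hold, and put $\gamma=\sigma^{13N+21}$. Algorithm 1 has the following properties.

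(i) For all $k$, $|x(k)|\vee|u(k)|\le\gamma(|x(0)|\vee W\vee w_0)$. Moreover, there is $\beta\in\mathcal{KL}$, independent of $\theta$, $w$, and the attack, such that
$$|x(k)|\vee|u(k)|\le\beta(|x(0)|,k)\vee\gamma(W\vee w_0).$$

(ii) If $w_0>0$ and $W\le w_0$, then only finitely many trials fail, and $|x(k)|\vee|u(k)|\le\sigma^{20}(w_0)$ from some time on. That time may depend on the attack.

*Proof.* (i): *Bounding the levels.* Fix a time $\tau$ and a number $\epsilon\ge F(\tau)$. Call a trial *high* if its level exceeds $\sigma(\epsilon)$. Three facts hold.

- (a) A trial of level $s$ that ends at or after $\tau$ is followed by a level of at most $\sigma^{13}(s)\vee\epsilon$. This follows from (13) and $\rho\le z^*$.
- (b) A successful high trial is followed by the level $\sigma^{-1}(s)$, because $\sigma^{-1}(s)>\epsilon\ge s_{\min}$.
- (c) Among consecutive high trials starting at or after $\tau$, at most $N-1$ fail. Each failure advances $j$, a clean candidate is reached within $N-1$ advances, and its high trials succeed by Lemma 4.

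Suppose a trial that is not high ends at or after $\tau$. By (a), each later run of high trials begins at a level of at most $\sigma^{14}(\epsilon)$. By (a)–(c), all later levels are then at most $\sigma^{13N+1}(\epsilon)$. From (12),
$$
|x(k)|\vee|u(k)|\le\sigma^{13N+9}(\epsilon)\tag{14}
$$
for all $k\ge\tau$ from the start of that trial on.

*Peak bound.* Take $\tau=0$ and $\epsilon=\sigma^{12}(R\vee\bar W)$. The first trial is not high. Hence all levels are at most $\sigma^{13N+13}(R\vee\bar W)$, and (14) with $R=|x(0)|$ gives the first claim.

*Decay.* Let $|x(0)|\vee\bar W\le R$ and $0<\delta\le R$. All levels are at most $\bar s=\sigma^{13N+13}(R)$. Choose $\tau$, $J$, and $\bar T$ such that
$$\phi(R,\tau)\le\delta,\qquad\sigma^J(\delta)\ge\bar s,\qquad T(s)\le\bar T\ \text{ on }[\delta,\bar s].$$
These numbers depend only on $R$ and $\delta$. Take $\epsilon=\sigma^{12}(\delta\vee\bar W)$.

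Consider a run of high trials starting after $\tau$. After $i$ successes and $j\le N-1$ failures, the level is at most $\sigma^{J+13j-i}(\epsilon)$. The run therefore has at most $J+14(N-1)$ trials, each of length at most $\bar T$. Allowing also for the trial in progress at $\tau$, we obtain from (14)
$$
|x(k)|\vee|u(k)|\le\gamma(\delta\vee\bar W)\quad\text{for }k\ge\tau+(J+14N)\bar T.\tag{15}
$$

Let $\beta_0(R,k)$ be the supremum of those values $|x(k')|\vee|u(k')|$ that exceed $\gamma(\bar W)$, over all $k'\ge k$ and all closed-loop trajectories with $|x(0)|\le R$. By the peak bound, such values occur only when $\bar W<R$, and $\beta_0(R,k)\le\gamma(R)$. By (15), $\beta_0(R,k)\to0$ as $k\to\infty$. Fact (F1) supplies $\beta$.

(ii): For all large $t$, $F(t)=s_{\min}\le s^-$. Every clean trial then succeeds by Lemma 4, so at most $N-1$ further trials fail. After the last failure, the level reaches $s_{\min}$ in finitely many trials and stays there. The claim follows from (12) and $b(R,k)\to0$. ∎

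**Remark 2.** The supervisor stores $p$ monitors, $p$ flags, a level, a timer, and an index. It runs one candidate at a time and never evaluates $f$ or $h$. With $w_0=0$ it needs no noise bound. When a bound is known, as in [1], part (ii) shows that the ultimate bound does not depend on $N$. ◇

### B. Optimality of the Overshoot

If $\sigma(s)=cs$, the overshoot in Theorem 2 is at most $c^{13N+21}$. No controller can improve the order of this exponent for all plants.

**Theorem 3.** Let $1\le q\le r<p$, $2q<p$, and $N=\mathsf C(p,r,q)$. There is a piecewise linear plant with one state, $p$ inputs, vector-valued sensors, and an unknown parameter, with the following properties.

(i) With $\sigma(s)=16s$ and any $\lambda\in(0,1)$, it satisfies (4) and (5), and (10) is achievable after removing any $r$ sensors.

(ii) For every controller, some parameter and some attack on $q$ sensors drive it from $x(0)=1$ to $x(N-1)=2^{N-1}$ with $w=0$.

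*Proof.* Let $\theta$ range over the $q$-subsets of $[p]$. Write $\mu=u+v$, and let $\mu_{(r+1)}$ be the $(r+1)$-th largest entry of $\mu$. Define
$$
x(k+1)=\big[(2|x|-\psi_\theta(\mu))\vee0\big]+d,\qquad\psi_\theta(\mu)=\Big(\min_{j\in\theta}\mu_j-\mu_{(r+1)}\Big)\vee0.
$$
The sensors take values in $\mathbb R\times\mathbb R^p$. Let $h_i=|x|\,(1,\chi_\theta)$ for $i\in\theta$ and $h_i=|x|\,(1,0)$ otherwise.

(i): We have $|h_i|=|x|$ and $|x(k+1)|\le2|h_i|+|d|$, which give (4) and (5). Remove a set $S$ of $r$ sensors. Let $\xi$ be the absolute value of the first entry of one remaining reading, so that $\big|\xi-|x|\big|\le W$. Let $\hat\theta$ be the set of positions in the second block at which some remaining sensor reports more than $\xi/2$. Apply $u=2\xi\chi_{\hat\theta}$ if $|\hat\theta|=q$, and $u=2\xi\chi_S$ otherwise.

If $|x|>3W$, then $W<\xi/2<|x|-W$. Hence $\hat\theta=\theta$ if $\theta\not\subset S$, and $\hat\theta=\emptyset$ otherwise. In both cases the support of $u$ contains $\theta$ and has at most $r$ elements. Thus $\psi_\theta(\mu)\ge2\xi-2W\ge2|x|-4W$, and $|x(k+1)|\le5W$.

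If $|x|\le3W$, then $|x(k+1)|\le7W$. Since $|u|\le2|x|+2W$ in all cases, (10) follows.

(ii): Feed the controller the readings $\bar y_i(k)=2^k(1,0)$, $i\in[p]$, and let $u(k)$ be its response. Each set $U_k=\{j:u_j(k)>u_{(r+1)}(k)\}$ has at most $r$ elements. By the definition of $N$, some $\theta$ lies in none of $U_0,\dots,U_{N-2}$, so $\psi_\theta(u(k))=0$ for $k\le N-2$. Choose this parameter, and let the attacker erase the second block of the sensors in $\theta$. By induction, the controller receives exactly the readings above and $x(k)=2^k$ for $k\le N-1$. ∎

**Remark 3.** Over all plants with property (i), the worst-case optimal overshoot lies between $2^{N-1}$ and $16^{13N+21}$. Its logarithm is therefore $\Theta(\mathsf C(p,r,q))$. Since $\mathsf C(p,r,q)\ge\binom pq/\binom rq\ge(p/r)^q$, the overshoot is doubly exponential in $q$ even for $r=2q$ and $p=4q$. The search over sensor subsets in [1, Thm. 2] costs only computation. For nonlinear plants it may have to be carried out on the plant itself. ◇

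## V. Linear Plants with Unknown Model

For linear plants this search can be avoided even when the model is unknown. Consider
$$x(k+1)=Ax+B(u+v)+d,\qquad\bar y_i=c_ix+\nu_i+a_i,$$
where $c_i$ is the $i$-th row of $C$. For $M\ge2$, let $\mathcal L(n,M)$ consist of the plants of order at most $n$ such that:

- $|A|,|B|,|C|\le M$;
- $[A^{n-1}B\ \cdots\ AB\ \ B]$ has a right inverse of norm at most $M$;
- $|x|\le M\max_{i\in\Lambda,\,0\le k<n}|c_iA^kx|$ for all $x$ and all $|\Lambda|=p-2q$.

Every controllable, $2q$-redundant observable plant lies in such a class.

**Algorithm 2 (unknown model).** Put $E=2n(m+1)$ and $L=E+n$. Repeat the following cycle of length $L$, counting time from its start.

1. Let $s$ be the $(q+1)$-th largest of the numbers $\max_{k<n}|\bar y_i(k)|$.
2. During $[0,E)$, apply $u(2nj-1)=s\,e_j$ for $j\in[m]$, where $e_j$ is the $j$-th unit vector. Apply zero at all other times.
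3. Choose $(\hat A,\hat B,\hat C)\in\mathcal L(n,M)$, an initial state $\hat x(0)$, and a set $\hat\Lambda$ of $p-q$ sensors that minimize
$$\varepsilon=\max_{i\in\hat\Lambda,\ k<E}|\bar y_i(k)-\hat c_i\hat x(k)|,$$
where $\hat x$ is the noise-free response of the model to the applied input.
4. During $[E,L)$, use the model's right inverse to steer $\hat x$ to $\hat x(L)=0$, and apply that input to the plant.

The minimum exists because the class is compact for each order and $\varepsilon\to\infty$ uniformly as $|\hat x(0)|\to\infty$. Ties are broken by a fixed rule.

**Lemma 5.** Let $\Delta(k)=\tilde c\tilde A^k\xi$, where $\tilde A$ has size $D\le2n$ and $|\tilde A|\le M$. If $|\Delta(k)|\le\eta$ for $0\le k<2n$, then $|\Delta(k)|\le(1+2M)^k\eta$ for all $k\ge0$.

*Proof.* Let $\omega_1,\dots,\omega_D$ be the eigenvalues of $\tilde A$, so that $|\omega_j|\le M$. Put
$$\Delta^{(j)}(k)=(1+M)^{-j}\,\tilde c\tilde A^k\prod_{i\le j}(\tilde A-\omega_iI)\,\xi.$$
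Expanding the product gives $|\Delta^{(j)}(0)|\le\eta$ for $j<D$, and $\Delta^{(D)}=0$ by the Cayley–Hamilton theorem. Since
$$\Delta^{(j)}(k+1)=\omega_{j+1}\Delta^{(j)}(k)+(1+M)\Delta^{(j+1)}(k),$$
the maximum over $j$ grows by at most the factor $1+2M$ per step. ∎

**Theorem 4.** There is an absolute constant $c_0$ such that, with $\Gamma=M^{c_0nm}$, Algorithm 2 achieves
$$
|x(k)|\vee|u(k)|\le\begin{cases}\Gamma\,(|x(0)|\vee W),&k<L,\\ \Gamma\,W,&k\ge L,\end{cases}
$$
for every plant in $\mathcal L(n,M)$ and every attack satisfying Assumption 2.

*Proof.* Write $X\lesssim Y$ for $X\le M^{c'nm}Y$ with an absolute constant $c'$. Consider one cycle. Let $x^\circ$ be the noise-free response of the true plant from $x(0)$ to the applied input. Then $|x-x^\circ|\lesssim W$ on $[0,L]$. The true plant with $p-q$ honest sensors is feasible in Step 3, so $\varepsilon\lesssim W$.

Some honest sensor has a reading of size at least $s$ in Step 1, so $s\lesssim|x(0)|\vee W$. At least $p-2q$ sensors of $\hat\Lambda$ have all these readings bounded by $s$, so $|\hat x(0)|\le M(s+\varepsilon)$. Therefore
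$$
|u(k)|\lesssim s\vee W,\qquad|x(k)|\vee|u(k)|\lesssim|x(0)|\vee W,\qquad0\le k<L.\tag{16}
$$

Choose $p-2q$ honest sensors $\Lambda\subset\hat\Lambda$ and fix $i\in\Lambda$. The difference $\Delta=c_ix^\circ-\hat c_i\hat x$ satisfies $|\Delta|\le\eta$ on $[0,E)$ for some $\eta\lesssim W$. Define
$$
\begin{aligned}
H_j(l)&=c_iA^lBe_j-\hat c_i\hat A^l\hat Be_j,\\
\Delta_0(k)&=c_iA^kx(0)-\hat c_i\hat A^k\hat x(0),\\
\Delta_j(k)&=sH_j(k-2nj),\qquad j\in[m],
\end{aligned}
$$
with $H_j(l)=0$ for $l<0$. Then $\Delta=\sum_{j=0}^m\Delta_j$ on $[0,E)$.

Put $\kappa=1+2M$ and $\eta_j=\kappa^{2n}(\eta+\eta_0+\dots+\eta_{j-1})$. We claim that $|\Delta_j(k)|\le\eta_j\kappa^k$ for all $k$. On the window $[2nj,2n(j+1))$ the terms with larger index vanish. By induction on $j$, it follows that $|\Delta_j|\le\kappa^{2nj}\eta_j$ there. Lemma 5, applied from time $2nj$ with $\tilde A=\operatorname{diag}(A,\hat A)$, proves the claim.

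Since $\eta_j\le(1+\kappa^{2n})^{j+1}\eta\lesssim W$, we have $|\Delta_j(k)|\lesssim W$ and $s|H_j(k)|\lesssim W$ for $k\le2L$. Also $|H_j(k)|\lesssim1$ in this range. With (16), this gives $|H_j(k)|\,|u(l)|\lesssim W$ for all $l<L$.

Continue $x^\circ$ and $\hat x$ after time $L$ with zero input. Then $\hat x=0$ from time $L$ on, and for $L\le k<L+n$,
$$
\big|c_iA^{k-L}x^\circ(L)\big|=\Big|\sum_{j=0}^m\Delta_j(k)+\sum_{l=E}^{L-1}\sum_{j=1}^mH_j(k-1-l)\,u_j(l)\Big|\lesssim W.
$$
This holds for every $i\in\Lambda$, so $|x^\circ(L)|\lesssim W$ and $|x(L)|\lesssim W$. The bound does not depend on the state at the start of the cycle. Applying (16) to each cycle completes the proof. ∎

**Remark 4.** For given $n$, $m$, and $M$, neither the settling time nor the gain depends on $p$ or $q$. The attack may be active from the first sample. Exponential growth with the dimension is unavoidable for unknown linear plants even without attacks [17]. Step 3 is nonconvex, and no claim is made about its computational cost. ◇

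## VI. Example: A Bilinear System

Let $q\ge1$ and $p=2q+1$, and consider
$$
x_1(k+1)=x_2(k)+u(k)+v(k),\qquad x_2(k+1)=x_1(k)\,d(k).
$$
Sensors $1,\dots,q+1$ measure $x_2$, and the other $q$ sensors measure $x_1$.

*The plant is stabilizable under $q$ attacks.* After any $q$ removals, some sensor $i$ of $x_2$ remains. The feedback $u=-\bar y_i$ gives $|x_1(k)|\le2W$ for $k\ge1$ and $|x_2(k)|\le2W^2$ for $k\ge2$. Also $|x_2(1)|\le|x(0)|^2\vee W^2$ and $|u|\le|x_2|+W$, so (2) holds.

For IOSS from a single sensor $i$, let $g=\max_{l<k}g_{\{i\}}(l)$ and $k\ge2$. A sensor of $x_2$ gives $|x_1(k)|\le2g$ and $|x_2(k)|\le2g^2$. A sensor of $x_1$ gives $|x_2(k)|\le g^2$ and $|x_1(k)|\le g^2+g$. For $k=1$, we have $|x(1)|\le|x(0)|+g+|x(0)|g$. Thus the plant is $2q$-redundant IOSS, and Theorem 1 applies.

*The known loss of $q+1$ sensors can be fatal.* Remove the sensors of $x_2$ and let $v=\nu=0$. Then
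$$x_1(k+2)=x_1(k)d(k)+u(k+1),$$
and the readings that determine $u(k+1)$ do not depend on $d(k)$. One of the choices $d(k)=\pm2$ gives $|x_1(k+2)|\ge2|x_1(k)|$. Hence no controller keeps the state bounded from $x_1(0)=1$.

*The state cannot be estimated resiliently.* Let $u=v=\nu=0$, $x(0)=(1,0)$, and $d=2$ before time $2k$. The choices $d(2k)=\pm2$ give $x_2(2k+1)=\pm2^{k+1}$, and the two trajectories agree otherwise up to that time. Suppose sensor 1 reports the positive value and sensors $2,\dots,q+1$ report the negative one. Both trajectories explain these data with at most $q$ attacked sensors, so any estimator errs by at least $2^{k+1}$ on one of them. Since $|x(0)|=1$ and $W=2$, no error bound like that of [1, Thm. 5] can hold.

## VII. Conclusion

For discrete-time plants satisfying Assumptions 1 and 2, stabilizability under $q$ attacks equals stabilizability after any $q$ sensor losses together with IOSS after any $2q$. Resilient control is thereby reduced to attack-free design problems, and it can succeed where resilient estimation is impossible. For linear gains, the worst-case overshoot is exponential in a covering number. For controllable, $2q$-redundant observable linear plants this cost is absent, even when only bounds on order and conditioning are known. Continuous-time plants and attack sets that change over time are not covered here.

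## References

[1] C. Lee, H. Shim, and Y. Eun, "On redundant observability: From security index to attack detection and resilient state estimation," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1805.02640.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *Proc. Amer. Control Conf.*, 2015.

[5] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] J. Kim, C. Lee, H. Shim, Y. Eun, and J. H. Seo, "Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors," *IEEE Trans. Autom. Control*, vol. 64, 2019.

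[7] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," in *Proc. IEEE Conf. Decision Control*, 2020.

[8] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "A multi-observer based estimation framework for nonlinear systems under sensor attacks," *Automatica*, vol. 119, 2020.

[9] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," arXiv:2409.08413, 2024.

[10] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, 1997.

[11] M. Krichman, E. D. Sontag, and Y. Wang, "Input-output-to-state stability," *SIAM J. Control Optim.*, vol. 39, 2001.

[12] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, 2021.

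[13] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[15] J. P. Hespanha and A. S. Morse, "Certainty equivalence implies detectability," *Syst. Control Lett.*, vol. 36, 1999.

[16] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[17] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. Learning Theory*, 2021; arXiv:2007.06650.

[18] E. D. Sontag, "Comments on integral variants of ISS," *Syst. Control Lett.*, vol. 34, 1998.
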